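# Sharp correlation thresholds for ordering several risks by their covariance matrix: Theory and applications

Claude

*Autonomous unpublished manuscript*

Among Beta distributions with a given mean, a larger variance amounts to a mean-preserving spread. We ask which families of joint distributions of $d\ge2$ assets have the corresponding property: at a fixed mean, a larger covariance matrix gives a larger distribution in the convex order. If the set of admissible covariance matrices contains all the positive definite matrices below each of its elements, we show that the elliptical families are the only ones. We then admit only the matrices under which orthogonal portfolios have a correlation less than $\rho$ in absolute value. For light-tailed returns, and in particular for bounded ones, a non-elliptical family exists if and only if $\rho<1/2$ when $d=2$, and if and only if $\rho<1/3$ when $d\ge3$. A skewed light-tailed family exists if and only if $\rho<1/d$. Finally, we derive consequences for bounded returns, limited liability and multivariate Beta distributions.

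# 1 | INTRODUCTION

Since the work of Rothschild and Stiglitz [1], a return is called riskier than another one with the same mean when every risk-averse expected-utility investor prefers the latter. A riskier return has a larger variance, but the converse is false in general. It does hold within certain families of distributions, the classical example being a location-scale family (see [2]).

Braouezec and Cagnol [3] study an example of a different nature. They index the Beta distributions by their mean $m$ and their variance $v$, which range over the "dome" $0<v<m(1-m)$, and they prove that each vertical segment of this dome is a chain for second-order stochastic dominance. The returns are bounded, they can be skewed, and the closed dome contains every pair $(m,v)$ that is possible on $[0,1]$. Yet the variance alone ranks the risks.

Portfolio choice involves several assets, and the variance is then replaced by the covariance matrix. It is known that this matrix ranks the risks within an elliptical family. In such a family, however, all the portfolios are symmetric and have the same shape. Is there a multi-asset counterpart of the Beta family? Can it be skewed? Can it reach all the covariance matrices that the bounds on the returns allow?

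**Aim of the paper.** We answer these questions without assuming a parametric form. We fix the mean and call *model* a choice of one distribution on $\mathbb R^d$, $d\ge2$, for each covariance matrix in some set. The model is *ordered* if a larger covariance matrix always gives a mean-preserving spread, and *weakly ordered* if this is only true portfolio by portfolio.

**Contribution of the paper.** We first show that a weakly ordered model is elliptical as soon as its set of covariance matrices is closed under passing to smaller positive definite matrices (Theorem 1). No density, continuity or higher moment is assumed.

Our main result (Theorem 2) says how much the correlations must be restricted for other models to appear. Let $\mathcal C_\rho$ be the cone of positive definite covariance matrices under which orthogonal portfolios have a correlation less than $\rho$ in absolute value. Theorems 1 and 2 and Proposition 5 give the following thresholds.

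| There is an ordered model on $\mathcal C_\rho$ which is | if and only if |
|---|---|
| non-elliptical | $\rho<1$ |
| light-tailed and non-elliptical ($d=2$) | $\rho<1/2$ |
| light-tailed and non-elliptical ($d\ge3$) | $\rho<1/3$ |
| light-tailed and skewed | $\rho<1/d$ |

The light-tailed models that we construct have smooth densities with compact support. For weakly ordered models the table is unchanged, except possibly for its third line, where we only locate the threshold in $[1/3,1/2]$.

As a consequence, no weakly ordered model on $[0,1]^d$ covers all the feasible covariance matrices. Moreover, no weakly ordered model with finite fourth moments has a Beta marginal throughout an open set of covariance matrices, however small.

**Related literature.** The equivalence between the covariance order and the convex order is due to Scarsini [4] and Müller [5] for Gaussian vectors, and to Pan, Qiu and Hu [6] for elliptical ones; see also [7] and [8]. Guéant [9] reviews these results and shows that, in general, comparing all the portfolios is strictly weaker than comparing the joint distributions, even for radial laws. These works start from a given family. We know of no earlier converse.

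The closest characterizations are those of Chamberlain [10] and of Schuhmacher, Kohrs and Auer [11]. They fix one joint distribution and require that different portfolios with the same mean and variance have the same law. We assume no relation between different portfolios, since we only compare a portfolio with itself in two markets.

Several of our tools are classical. The differentiation argument of Lemma 2 comes from the theory of characterization problems [12]. Equation (8) extends Plackett's Gaussian identity [13], whose elliptical form is used in [7]. For $l=1$, the polynomial $P_l$ of Section 4 is the one met when computing radial solutions of Pucci's extremal equations [14].

**Organization of the paper.** Section 2 contains the definitions and two lemmas. Section 3 treats unrestricted correlations and Section 4 derives the thresholds. Section 5 gives the applications. Background material and most of the proofs are in the appendices.

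# 2 | NOTATIONS, DEFINITIONS AND PRELIMINARY RESULTS

Throughout, $d\ge2$ and $\mathcal S_+$ is the set of positive definite $d\times d$ matrices. We write $\Sigma\le\Sigma'$ (respectively $\Sigma<\Sigma'$) when $\Sigma'-\Sigma$ is positive semidefinite (respectively definite). For a symmetric matrix $H$, let

$$Q_H(w)=\sum_{a,b}H_{ab}w_aw_b\quad(w\in\mathbb C^d),\qquad L_H=\sum_{a,b}H_{ab}\,\partial_{x_a}\partial_{x_b},$$

and let $\partial_H$ be the derivative with respect to $\Sigma$ in the direction $H$. A *form* is a homogeneous polynomial, and $(a)_n=a(a+1)\cdots(a+n-1)$.

We write $X\preccurlyeq_{\rm cx}Y$ when $\mathbb E f(X)\le\mathbb E f(Y)$ for every convex function $f$. For real variables with the same mean, this says that $X$ second-order stochastically dominates $Y$.

**Definition 1** *A model on $U\subset\mathcal S_+$ is a family $(X_\Sigma)_{\Sigma\in U}$ of centered random vectors with $\operatorname{Cov}(X_\Sigma)=\Sigma$. It is*

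1. *ordered if $\Sigma\le\Sigma'$ implies $X_\Sigma\preccurlyeq_{\rm cx}X_{\Sigma'}$;*
2. *weakly ordered if $\Sigma\le\Sigma'$ implies $w\cdot X_\Sigma\preccurlyeq_{\rm cx}w\cdot X_{\Sigma'}$ for every portfolio $w\in\mathbb R^d$;*
3. *elliptical if $X_\Sigma$ has the law of $\Sigma^{1/2}Z$, where $Z$ is rotation invariant and does not depend on $\Sigma$;*
4. *light-tailed if, for each $\Sigma$, $\mathbb E e^{\delta|X_\Sigma|}<\infty$ for some $\delta>0$;*
5. *skewed if $\mathbb E(w\cdot X_\Sigma)^3\ne0$ for some $w$ and $\Sigma$.*

The returns are $m+X_\Sigma$ for a fixed mean $m$. An ordered model is weakly ordered, and the converse implications in 1 and 2 always hold.

If $Y\preccurlyeq_{\rm cx}Y'$ are real, centered and square integrable, and if $|g''|\le c$, the two functions $cy^2/2\pm g(y)$ are convex. Hence

$$|\mathbb E g(Y')-\mathbb E g(Y)|\le\frac c2\,\big(\mathbb V(Y')-\mathbb V(Y)\big).\tag{1}$$

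In particular, $Y$ and $Y'$ have the same law when their variances are equal. With one asset, this remark is empty. With several assets, one can increase $\Sigma$ without changing the variance of a given portfolio, and the law of this portfolio is then frozen. The next two lemmas develop this observation.

**Lemma 1** *In a weakly ordered model on an open convex set, the law of $w\cdot X_\Sigma$ depends only on $w$ and on $v=Q_\Sigma(w)$. As a function of $v$, it is weakly continuous and increasing for $\preccurlyeq_{\rm cx}$.*

**Proof.** See Appendix B.

**Lemma 2** *Consider a weakly ordered model on a nonempty open convex set, with finite moments of order $k$. There are forms $A_{k,j}$ of degree $k-2j$, independent of $\Sigma$, such that*

$$\mathbb E(w\cdot X_\Sigma)^k=\sum_{0\le j\le k/2}A_{k,j}(w)\,Q_\Sigma(w)^j.\tag{2}$$

**Proof.** See Appendix B.

# 3 | ELEMENTARY THEORY: UNRESTRICTED CORRELATIONS

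We say that $U\subset\mathcal S_+$ is a *lower set* if $0<\Sigma\le\Sigma_0$ and $\Sigma_0\in U$ imply $\Sigma\in U$. In dimension one, a vertical segment of the dome of [3] is such a set.

**Theorem 1** *For a model on a nonempty lower set, being weakly ordered, being ordered and being elliptical are equivalent.*

**Proof.** We first recall why an elliptical model is ordered (see [6], [8]). If $\Sigma\le\Sigma'$, then $\Sigma^{1/2}=\Sigma'^{1/2}A$ for a contraction $A$. Since $A$ is a convex combination of orthogonal matrices, Jensen's inequality gives $\Sigma^{1/2}Z\preccurlyeq_{\rm cx}\Sigma'^{1/2}Z$.

Now consider a weakly ordered model and fix $\Sigma_0\in U$. After a linear change of variables, $\Sigma_0=I$. Apply Lemma 1 on $\{0<\Sigma<I\}$. For a unit vector $w$ and $v\in(0,1)$, let $\lambda(w,v)$ be the law of $w\cdot X_\Sigma/\sqrt v$ when $Q_\Sigma(w)=v$.

Let $e$ and $w$ be unit vectors with $c=e\cdot w\in(0,1)$, and take $\Sigma=v\,ee^\top+\varepsilon(I-ee^\top)$. The variable $w\cdot X_\Sigma-c\,e\cdot X_\Sigma$ has variance at most $\varepsilon$, and $Q_\Sigma(w)\to vc^2$ as $\varepsilon\to0$. By continuity,

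$$\lambda(w,vc^2)=\lambda(e,v).$$

Exchanging $e$ and $w$ gives $\lambda(e,vc^4)=\lambda(e,v)$. As $d\ge2$, every $c\in(0,1)$ is available. Thus $\lambda$ does not depend on $v$. It is then locally constant on the sphere, hence constant.

If $\psi$ is the characteristic function of this common law, we have shown that

$$\mathbb E e^{iw\cdot X_\Sigma}=\psi\big(\sqrt{Q_\Sigma(w)}\big)$$

for $0<\Sigma<\Sigma_0$. By (1), this extends to $\Sigma=\Sigma_0$. The function $\psi$ does not depend on $\Sigma_0$, because any two sets $\{0<\Sigma<\Sigma_0\}$ meet. Hence $\Sigma^{-1/2}X_\Sigma$ has characteristic function $\psi(|w|)$ for every $\Sigma\in U$. □

# 4 | ADVANCED THEORY ($\mathcal C_\rho$): BOUNDED CORRELATIONS AND SHARP THRESHOLDS

## 4.1 | The cone $\mathcal C_\rho$ and the main result

The previous proof uses matrices that are almost of rank one, which a modeler may well wish to exclude. For $0<\rho\le1$, let

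$$\mathcal C_\rho=\{t(I+H):\ t>0,\ H=H^\top,\ \|H\|_{\rm op}<\rho\}.$$

This open convex cone consists of the matrices of $\mathcal S_+$ whose condition number is less than $\kappa=(1+\rho)/(1-\rho)$, and $\mathcal C_1=\mathcal S_+$. By Wielandt's inequality [15, Section 7.4], it is also the cone described in the introduction. A linear change of variables allows one to replace $I$ by any benchmark covariance matrix. Put

$$\rho_2=\tfrac12,\qquad\rho_d=\tfrac13\quad(d\ge3).$$

**Theorem 2** *Let $U\subset\mathcal S_+$ be an open convex set that contains all the matrices of $\mathcal C_\rho$ with small enough trace, and consider a light-tailed model on $U$.*

*(i) If the model is weakly ordered and $\rho\ge1/d$, then it is not skewed, and the kurtosis of $w\cdot X_\Sigma$ depends neither on $w\ne0$ nor on $\Sigma$.*

*(ii) If it is ordered and $\rho\ge\rho_d$, or if it is weakly ordered and $\rho\ge1/2$, then it is elliptical.*

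*Conversely,*

*(iii) if $\rho<\rho_d$, there is an ordered model on $\mathcal C_\rho$ whose members have smooth densities with compact support, none of which is symmetric about the origin. If $\rho<1/d$, it can be chosen skewed.*

The proof examines the model when the risk tends to zero. We isolate the first term that departs from ellipticity, and we show that its existence is governed by the sign of an explicit polynomial.

## 4.2 | The first departure from ellipticity

Let $T$ be a linear functional on the real polynomials in $d$ variables. We say that $T$ is

- *trivial* if it is a multiple of the evaluation $\delta_0$ at the origin;
- *of exponential type* if $|T((w\cdot x)^n)|\le C^{n+1}n!$ for some $C$, all $n$ and all unit vectors $w$;
- *$l$-positive on $\mathcal C_\rho$* if $T(L_\Sigma^lf)\ge0$ for every $\Sigma$ in the closure $\overline{\mathcal C}_\rho$ and every polynomial $f\ge0$ with no term of degree less than $2l$.

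**Proposition 1** *Consider a weakly ordered light-tailed model on a set $U$ as in Theorem 2. There are functionals $T_0=\delta_0,T_1,T_2,\dots$ of exponential type such that, for every polynomial $f$,*

$$\mathbb E f(X_\Sigma)=\sum_{j\ge0}T_j(L_\Sigma^jf).\tag{3}$$

*If they are all trivial, the model is elliptical. Otherwise, the first nontrivial one, $T_j$, is $j$-positive on $\mathcal C_\rho$. If the model is ordered and $j\ge2$, then $T_j$ is also $(j-1)$-positive on $\mathcal C_\rho$.*

**Proof.** See Appendix B.

Writing $\theta=x/|x|$, define $P_l$ by

$$L_\Sigma^l|x|^{-s}=P_l(s,\theta,\Sigma)\,|x|^{-s-2l}.$$

It is a polynomial in $s$ of degree $2l$, with leading coefficient $Q_\Sigma(\theta)^l$. For instance, $P_0=1$ and

$$P_1(s,\theta,\Sigma)=s\,\big[(s+2)Q_\Sigma(\theta)-\operatorname{tr}\Sigma\big].\tag{4}$$

**Proposition 2** *Let $l\ge1$. If some nontrivial functional of exponential type is $l$-positive on $\mathcal C_\rho$, then $P_l(d,\theta,\Sigma)>0$ for every unit vector $\theta$ and every positive definite $\Sigma\in\overline{\mathcal C}_\rho$.*

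**Proof.** See Appendix B.

The idea is that such a functional produces a finite measure $q$ with $L_\Sigma^lq\ge0$ away from the origin. The value $s=d$ appears because $|x|^{-d}$ is the borderline singularity for a finite measure.

## 4.3 | The sign of $P_l$

For $\rho<1$, let $\mathcal K$ be the compact set of symmetric matrices with spectrum in $[1,\kappa]$. Each element of $\mathcal C_\rho$ is a positive multiple of an element of $\mathcal K$. Consider the condition

$$(\mathrm H_l)\qquad P_l(s,\theta,\Sigma)>0\quad\text{for all }s\ge d,\ |\theta|=1\text{ and }\Sigma\in\mathcal K.$$

**Proposition 3** *The polynomials $P_l$ have the following signs.*

*(i) $P_1(d,e_1,\Sigma)=0$ for $\Sigma=\operatorname{diag}(d-1,d+1,\dots,d+1)\in\overline{\mathcal C}_{1/d}$.*

*(ii) If $d\ge3$ and $l$ is odd, then $P_l(d,e_1,\Sigma)\le0$ for $\Sigma=\operatorname{diag}(1,2,\dots,2)\in\overline{\mathcal C}_{1/3}$.*

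*(iii) If $d=2$, $l\ge1$ and $\Sigma=\operatorname{diag}(1,3)\in\overline{\mathcal C}_{1/2}$, then $P_l(2,\theta,\Sigma)\le0$ for some $\theta$.*

*(iv) If $\rho<1/d$, then $(\mathrm H_1)$ holds. If $\rho<1/3$, then $(\mathrm H_l)$ holds for all large $l$.*

**Proof.** See Appendix B.

## 4.4 | Non-elliptical models and proof of the main result

**Proposition 4** *Let $\rho<1$ and $j\ge1$, and assume $(\mathrm H_{j-1})$ and $(\mathrm H_j)$. There is an ordered model on $\mathcal C_\rho$, with smooth compactly supported densities, such that $\mathbb E(e_1\cdot X_\Sigma)^{2j+1}\ne0$ for every $\Sigma$.*

**Proof.** See Appendix B.

**Proof of Theorem 2.** (i) If $T_1$ were nontrivial, it would be $1$-positive by Proposition 1, and Proposition 2 would contradict Proposition 3(i). Thus $T_0$ and $T_1$ are trivial. By (3), the third moments vanish and $\mathbb E(w\cdot X_\Sigma)^4=24\,T_2(1)\,Q_\Sigma(w)^2$.

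(ii) Suppose that the model is not elliptical, and let $T_j$ be the first nontrivial functional.

Assume first that $\rho\ge1/2$. We have $T_j((w\cdot x)^n)\ne0$ for some $w$ and some $n\ge1$. Choose orthonormal coordinates in which $w$ is a multiple of $e_1$, and restrict $T_j$ to the polynomials in $(x_1,x_2)$. The restriction is nontrivial and of exponential type. It is $j$-positive on the two-dimensional cone $\mathcal C_{1/2}$, because each $\Sigma'$ in that cone is the upper block of $\Sigma'\oplus\frac12(\operatorname{tr}\Sigma')I_{d-2}\in\mathcal C_\rho$. Proposition 2 in dimension two now contradicts Proposition 3(iii).

In the remaining case, $d\ge3$, $\rho\ge1/3$ and the model is ordered. Then $T_j$ is $l$-positive for the odd integer $l\in\{j-1,j\}$, and Proposition 2 contradicts Proposition 3(ii).

(iii) Combine Propositions 3(iv) and 4. Take $j=1$ if $\rho<1/d$, which covers the case $d=2$, and take $j$ large otherwise. □

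## 4.5 | The role of the assumptions

*Are light tails needed?* They are, as soon as the correlations are restricted.

**Proposition 5** *For every $\rho<1$, there is an ordered model on $\mathcal C_\rho$ that is not elliptical.*

**Proof.** See Appendix B.

*Must the model contain arbitrarily small risks?* This assumption cannot be dropped either. Let $f$ be any smooth centered density with compact support and covariance $\Sigma_0$, and let $h$ be a smooth density with compact support in $\{f>0\}$. For $\Sigma$ in a small ball around $\Sigma_0$, the functions $f+\frac12L_{\Sigma-\Sigma_0}h$ are centered densities with covariance $\Sigma$. They form an ordered model by Lemma 3 of Appendix A.

# 5 | APPLICATIONS: THE MULTI-ASSET DOME, LIMITED LIABILITY AND BETA MARGINALS

Assume that the returns must lie in a closed convex set $K$ and have mean $m$. Let $B$ be the closed unit ball and

$$\mathfrak D_K(m)=\{\Sigma\in\mathcal S_+:\ m+\sqrt d\,\Sigma^{1/2}B\subset K\}.$$

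**Corollary 1** *A nonempty lower set $U$ carries a weakly ordered model with $m+X_\Sigma\in K$ if and only if $U\subset\mathfrak D_K(m)$.*

**Proof.** By Theorem 1, such a model is elliptical. Since $\mathbb E|Z|^2=d$, the support of $Z$ contains a centered sphere of radius at least $\sqrt d$. The convexity of $K$ gives $U\subset\mathfrak D_K(m)$. Conversely, take $Z$ uniform on the sphere of radius $\sqrt d$. □

For $K=[0,1]^d$, the condition reads

$$\Sigma_{aa}\le\frac{\min(m_a,1-m_a)^2}{d}\qquad(1\le a\le d),\tag{5}$$

to be compared with $v\le m(1-m)$ for one asset. Under limited liability, the gross returns lie in $K=[0,\infty)^d$ and the condition is $\sqrt{\Sigma_{aa}}\le m_a/\sqrt d$.

For example, take 100 assets with limited liability and a mean gross return of 1.05. Consider any model on a lower set in which some asset can have a volatility above 10.5%. Then there are two matrices $\Sigma\le\Sigma'$, a portfolio and a risk-averse investor who strictly prefers to hold this portfolio under $\Sigma'$.

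**Corollary 2** *Let $m\in(0,1)^d$, and let $U$ be the interior of the set of covariance matrices of the laws on $[0,1]^d$ with mean $m$. No weakly ordered model on $U$ has its returns in $[0,1]^d$.*

**Proof.** The set $U$ is convex, as one sees by mixing laws, and it contains all the small positive definite matrices. By Theorem 2(ii), the model would be elliptical, so (5) would hold on $U$. But independent Bernoulli variables show that $\operatorname{diag}(m_a(1-m_a))$ belongs to the closure of $U$, and this matrix violates (5). □

One may still hope to join Beta marginals by a suitable copula over a small range of parameters. This is not possible.

**Corollary 3** *Consider a weakly ordered model with finite fourth moments on a nonempty open set $U$, and let $m\in(0,1)$. Then $m+e_1\cdot X_\Sigma$ cannot have a Beta distribution for all $\Sigma\in U$.*

**Proof.** A Beta variable with mean $m$ and variance $v$ has third central moment $2(1-2m)v^2/(m(1-m)+v)$. For $m=1/2$, its fourth central moment is $3v^2/(1+8v)$. In each case, one of these two moments is not a polynomial in $v$. This contradicts Lemma 2 on a ball of $U$. □

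The same argument excludes Gamma and lognormal marginals. Their third central moments are $2v^2/m$ and $3v^2/m+v^3/m^3$, whereas (2) requires an affine function of $v$.

# 6 | CONCLUSION

With one asset, the Beta family shows that the variance can rank bounded and skewed risks over the whole range of possible moments. With several assets, this is no longer so. On the cone $\mathcal C_\rho$, a light-tailed ordered model can be skewed exactly when $\rho<1/d$, and it can be non-elliptical exactly when $\rho<\rho_d$.

We leave two questions open. The first is the exact ellipticity threshold for light-tailed weakly ordered models when $d\ge3$, which lies in $[1/3,1/2]$. The second is whether limited liability can replace light tails in Theorem 2.

# A | BACKGROUND ON THE CONVEX ORDER AND RADIAL FUNCTIONS

We use the following classical results.

- *Strassen's theorem* [16]. If $X\preccurlyeq_{\rm cx}X'$ are integrable, they can be coupled so that $\mathbb E(X'\mid X)=X$.
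- *Haviland's theorem* [17, Chapter 1]. Let $F\subset\mathbb R^n$ be closed. A linear functional on polynomials that is nonnegative on those nonnegative on $F$ is given by a positive measure on $F$.
- *Markov's inequality* [18, Chapter 5]. A polynomial $p$ of degree at most $k$ satisfies $\sup_{[0,1]}|p'|\le2k^2\sup_{[0,1]}|p|$.

Also, if $\mathbb E|Y'|^k<\infty$ with $k\ge1$, the variables $|Y|^k$ with $Y\preccurlyeq_{\rm cx}Y'$ are uniformly integrable, because $(|y|^k-M)_+$ is convex.

Let $\hat f(w)=\int e^{iw\cdot x}f(x)\,dx$. Let $f$ be a smooth function of $|x|^2$ with $\int(1+|x|)|f|<\infty$, and put

$$f_\Sigma(x)=(\det\Sigma)^{-1/2}f(\Sigma^{-1/2}x),\qquad f^*(x)=\int_{|x|}^\infty rf(re_1)\,dr,\qquad f^*_\Sigma=(f^*)_\Sigma.$$

If $\hat f(w)=\psi(|w|^2)$, then $\widehat{f_\Sigma}=\psi(Q_\Sigma)$. The relation $\nabla f^*=-xf$ gives $\widehat{f^*}(w)=-2\psi'(|w|^2)$. Therefore

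$$L_\Sigma f_\Sigma=(\Delta f)_\Sigma,\qquad\partial_Hf_\Sigma=\tfrac12L_Hf^*_\Sigma.\tag{6}$$

When $f$ has compact support, differentiating $(-v)^j\psi(v)$ also gives

$$(\Delta^jf)^*=2j\,\Delta^{j-1}f+\Delta^jf^*.\tag{7}$$

**Lemma 3** *Suppose that a model on an open convex set has densities $f^\Sigma$ such that, for every $H$,*

$$\partial_Hf^\Sigma=\tfrac12L_Hg^\Sigma,\tag{8}$$

*where $g^\Sigma\ge0$ depends continuously on $\Sigma$ in $L^1$. Then the model is ordered.*

**Proof.** Let $H=\Sigma'-\Sigma\ge0$. For $\phi$ smooth with compact support,

$$\int\phi\,(f^{\Sigma'}-f^\Sigma)\,dx=\frac12\int_0^1\!\!\int(L_H\phi)\,g^{\Sigma+tH}\,dx\,dt.$$

By truncation, this extends to smooth Lipschitz functions with bounded Hessian. The convex functions of this kind generate the convex order, and they satisfy $L_H\phi\ge0$. □

# B | TECHNICAL PROPOSITIONS AND PROOFS

**Proof of Lemma 1 —** Fix $w\ne0$ and let $\Pi$ be the orthogonal projection on $w^\perp$. Suppose first that $Q_\Sigma(w)<Q_{\Sigma'}(w)$, and put $H=\Sigma'-\Sigma$. Since $Q_H(w)>0$, a Schur complement shows that $H+c\Pi\ge0$ for some $c>0$.

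Let $\Sigma_i=\Sigma+iH/n$ and $\Sigma_i^+=\Sigma_i+c\Pi/n$ for $0\le i\le n$. For large $n$, all these matrices belong to $U$. We have $\Sigma_i\le\Sigma_{i+1}^+$ and $\Sigma_{i+1}\le\Sigma_{i+1}^+$, and the last two matrices give the same variance to $w$. By (1),

$$w\cdot X_{\Sigma_i}\preccurlyeq_{\rm cx}w\cdot X_{\Sigma_{i+1}^+}\overset{\rm law}{=}w\cdot X_{\Sigma_{i+1}}.$$

Hence $w\cdot X_\Sigma\preccurlyeq_{\rm cx}w\cdot X_{\Sigma'}$.

If $Q_\Sigma(w)=Q_{\Sigma'}(w)$, both variables are therefore dominated by $w\cdot X_{(1+\varepsilon)\Sigma}$. Apply (1) to sines and cosines and let $\varepsilon\to0$: their characteristic functions coincide. The continuity in $v$ also follows from (1). □

**Proof of Lemma 2 —** By Lemma 1 and uniform integrability, $\mathbb E(w\cdot X_\Sigma)^k=F_w(Q_\Sigma(w))$ for $w\ne0$, where $F_w$ is continuous on an open interval.

Fix $w_0\ne0$, and choose $w_1,\dots,w_{k+1}$ so that $w_0,\dots,w_{k+1}$ lie in a plane and are pairwise non-parallel. A form of degree $k$ on this plane is determined by its values at $w_1,\dots,w_{k+1}$. Thus there are constants $c_i$ such that

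$$F_{w_0}(Q_\Sigma(w_0))=\sum_{i=1}^{k+1}c_iF_{w_i}(Q_\Sigma(w_i))\qquad(\Sigma\in U).$$

Choose $H_i$ with $Q_{H_i}(w_i)=0$ and $Q_{H_i}(w_0)=1$. Applying $\partial_{H_1}\cdots\partial_{H_{k+1}}$ in the sense of distributions gives $F_{w_0}^{(k+1)}=0$. Hence $F_w(v)=\sum_{j\le k}a_j(w)v^j$ for all $w\ne0$.

Now interpolate the polynomial $t\mapsto\mathbb E(w\cdot X_{t\Sigma})^k$ at $k+1$ points near $t=1$. Its coefficient $R_\Sigma(w)=a_j(w)Q_\Sigma(w)^j$ is then seen to be a form of degree $k$. If $\Sigma,\Sigma'\in U$ are not proportional, $Q_\Sigma$ and $Q_{\Sigma'}$ are coprime, since a positive definite quadratic form in $d\ge2$ variables is irreducible over $\mathbb R$. The identity $R_\Sigma Q_{\Sigma'}^j=R_{\Sigma'}Q_\Sigma^j$ shows that $Q_\Sigma^j$ divides $R_\Sigma$. So $a_j$ is a form of degree $k-2j$, and it is zero if $2j>k$. □

**Proof of Proposition 1 —** Define $T_j$ on the forms of degree $n$ by

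$$T_j((w\cdot x)^n)=\frac{n!}{(n+2j)!}\,A_{n+2j,j}(w).$$

Comparing the coefficients of the monomials in $w$ shows that this determines $T_j$. For $f=(w\cdot x)^k$, identity (3) is (2), and these powers span the polynomials.

Fix $\Sigma\in\mathcal C_\rho$ so small that $t\Sigma\in U$ for $0<t\le1$. The variables $w\cdot X_{t\Sigma}$ tend to $0$ in $L^2$ as $t\to0$, and they are dominated by $w\cdot X_\Sigma$. So their moments tend to $0$, which gives $T_0=\delta_0$.

For a unit vector $w$, the polynomial $t\mapsto\mathbb E(w\cdot X_{t\Sigma})^k$ is bounded on $[0,1]$ by $\mathbb E|X_\Sigma|^k\le C^{k+1}k!$. By Markov's inequality, its coefficient $A_{k,j}(w)Q_\Sigma(w)^j$ is at most $(2k^2)^jC^{k+1}k!$ in absolute value. Hence each $T_j$ is of exponential type.

If every $T_j$ is trivial, the moments of $w\cdot\Sigma^{-1/2}X_\Sigma$ depend only on $|w|$. Light-tailed laws are determined by their moments, so the model is elliptical.

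Otherwise, let $T_j$ be the first nontrivial functional, and let $f\ge0$ have no term of degree less than $2j$. The terms of index $i<j$ in (3) vanish. So, for $\Sigma\in\mathcal C_\rho$,

$$T_j(L_\Sigma^jf)=\lim_{t\to0}t^{-j}\,\mathbb E f(X_{t\Sigma})\ge0.$$

This extends to $\overline{\mathcal C}_\rho$ by continuity.

Assume finally that the model is ordered and $j\ge2$. Let $g\ge0$ be a polynomial, and choose a polynomial $f$ with $\partial_{x_1}^2f=g$. For $\Sigma\in U$ and small $\varepsilon>0$, couple $X=X_\Sigma$ and $X'=X_{\Sigma+\varepsilon e_1e_1^\top}$ by Strassen's theorem. Then $X'-X$ is centered with covariance $\varepsilon e_1e_1^\top$, so it is almost surely parallel to $e_1$. Since $f$ is convex in that direction, the conditional Jensen inequality gives $\mathbb E f(X')\ge\mathbb E f(X)$. Differentiating (3) at $\varepsilon=0$, we obtain

$$\sum_{i\ge1}i\,T_i(L_\Sigma^{i-1}g)\ge0.$$

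If $g$ has no term of degree less than $2j-2$, the terms with $i<j$ vanish. Replace $\Sigma$ by $t\Sigma$ with $\Sigma\in\mathcal C_\rho$, divide by $t^{j-1}$ and let $t\to0$. This gives $T_j(L_\Sigma^{j-1}g)\ge0$. □

The next proofs use the following identity. With $u=-\log|x|$, for any function $y$ of class $C^{2l}$,

$$L_\Sigma^l\big(|x|^{-s}y(u)\big)=|x|^{-s-2l}\,\big(P_l(s+\partial_u,\theta,\Sigma)\,y\big)(u).\tag{9}$$

Indeed, by the chain rule, the left side is $|x|^{-s-2l}$ times a linear combination of the derivatives of $y$, with coefficients independent of $u$. Taking $y(u)=e^{zu}$ identifies these coefficients.

**Proof of Proposition 2 —** Let $T$ be the functional and put $\tau_n=T(|x|^{2n})$. We have

$$\Delta^l|x|^{2n+2l}=c_n|x|^{2n},\qquad c_n=4^l(n+1)_l(n+d/2)_l.$$

*Step 1: $\tau_1>0$.* Let $N(f)=T(\Delta^lf)$. The bilinear form $N(pp')$ is positive semidefinite on the polynomials with no term of degree less than $l$. In particular, $c_1\tau_1=N(|x|^{2l+2})\ge0$.

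Suppose that $\tau_1=0$. Expanding $|x|^{2l+2}$ shows that $N(x^{2\alpha})=0$ for $|\alpha|=l+1$. By the Cauchy–Schwarz inequality, $N(x^\alpha x^\gamma)=0$ for $|\alpha|=l+1$ and $|\gamma|\ge l$. So $N$ vanishes on all the forms of degree greater than $2l$. Since $\Delta^l$ maps the forms of degree $n+2l$ onto those of degree $n$, $T$ is trivial, a contradiction.

*Step 2: the rotation average of $T$ is a measure.* Let $\bar T(f)=\int T(f\circ O)\,dO$, where $dO$ is the Haar probability on the orthogonal group. The cone $\mathcal C_\rho$ is invariant under orthogonal conjugation, so $\bar T$ is $l$-positive.

If a polynomial $g$ is nonnegative on $[0,\infty)$, then $N(|x|^{2l}g(|x|^2))\ge0$. By Haviland's theorem, $(c_n\tau_n)$ is the moment sequence of a positive measure on $[0,\infty)$. So is $(1/(n+a))$ for $a>0$, because $1/(n+a)=\int_0^1v^{n+a-1}dv$. Products of such sequences are again moment sequences, and therefore $(\tau_n)$ is one.

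The rotation average of a polynomial is a polynomial in $|x|^2$. Hence $\bar T(f)=\int f\,dq$ for a finite, positive, rotation-invariant measure $q$. By Step 1, $q$ charges $\mathbb R^d\setminus\{0\}$. The average of $(w\cdot x)^{2n}$ over the unit vectors $w$ is at least $d^{-n}|x|^{2n}$, so $\tau_n\le d^nC^{2n+1}(2n)!$. Thus $q$ has an exponential moment.

*Step 3: $L_\Sigma^lq\ge0$ on $\mathbb R^d\setminus\{0\}$.* Fix a positive definite $\Sigma\in\overline{\mathcal C}_\rho$. By Haviland's theorem, there is a positive measure $\sigma$ such that

$$\int f\,d\sigma=\int L_\Sigma^l(|x|^{2l}f)\,dq$$

for all polynomials $f$. Since $\int|x|^{2n}d\sigma\le C'(n+1)^{2l}\tau_n$, the measure $\sigma$ has an exponential moment. The Fourier transforms of $\sigma$ and of the distribution $|x|^{2l}L_\Sigma^lq$ are thus analytic on $\mathbb R^d$, and they have the same Taylor series at $0$. Hence $|x|^{2l}L_\Sigma^lq=\sigma\ge0$.

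*Step 4: integration along a ray.* Restrict $q$ to $\mathbb R^d\setminus\{0\}$. The inequality of Step 3 is preserved by dilations, so we may average the dilates of $q$ with a smooth compactly supported weight. This is a convolution in the variable $u$. The resulting measure has a density $|x|^{-d}y(u)$, where $y\ge0$ is smooth and nonzero, and $y$ and all its derivatives are integrable. By (9), for each $\theta$,

$$z:=P_l(d+\partial_u,\theta,\Sigma)\,y\ge0,\qquad\int z\,du=P_l(d,\theta,\Sigma)\int y\,du.$$

If $P_l(d,\theta,\Sigma)\le0$, then $z=0$. The product of $\hat y$ with a nonzero polynomial then vanishes, so $y=0$, a contradiction. □

The sign of $P_l$ will be read from a variant of Laplace's integral for Gegenbauer functions.

**Lemma 4** *Let $s\ge d$ and $\beta=(s-d)/2$. Let $e$ be a unit vector with $\theta\cdot e>0$, and let $B_e$ be the unit ball of $e^\perp$. Then $P_l(s,\theta,\Sigma)$ is a positive multiple of*

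$$\int_{B_e}Q_\Sigma(e+i\xi)^l\,\big(\theta\cdot(e+i\xi)\big)^{-s-2l}\,(1-|\xi|^2)^\beta\,d\xi.\tag{10}$$

**Proof.** Give $\xi\in B_e$ the probability density proportional to $(1-|\xi|^2)^\beta$. Each of its coordinates has a density proportional to $(1-t^2)^{s/2-1}$, whose moment of order $2n$ is $(\frac12)_n/(\frac{s+1}2)_n$. For $y\perp e$ with $|y|<1$, the binomial series gives

$$\mathbb E(1+iy\cdot\xi)^{-s}=\sum_n\frac{(s)_{2n}}{(2n)!}\frac{(\frac12)_n}{(\frac{s+1}2)_n}(-|y|^2)^n=\sum_n\frac{(\frac s2)_n}{n!}(-|y|^2)^n=(1+|y|^2)^{-s/2}.$$

By analyticity and homogeneity, $|x|^{-s}=\mathbb E\,(x\cdot(e+i\xi))^{-s}$ on the half-space $x\cdot e>0$. It remains to differentiate under the expectation, using $L_\Sigma^l(x\cdot z)^{-s}=(s)_{2l}\,Q_\Sigma(z)^l(x\cdot z)^{-s-2l}$. □

**Proof of Proposition 3 —**

**Statement (i).** This follows from (4), since $\operatorname{tr}\Sigma=(d-1)(d+2)$.

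**Statement (ii).** Take $s=d$ and $e=\theta=e_1$ in (10), and put $v=|\xi|^2$. For odd $l$, we get a positive multiple of

$$\int_0^1(1-2v)^lv^{\frac{d-3}2}dv=\int_0^{1/2}(1-2v)^l\Big[v^{\frac{d-3}2}-(1-v)^{\frac{d-3}2}\Big]dv\le0.$$

**Statement (iii).** Take $e=\theta=(\cos\frac\varphi2,\sin\frac\varphi2)$. By (10), $P_n(2,\theta,\Sigma)$ has the sign of $I_n=\int_{-1}^1R(t)^ndt$, where

$$R(t)=2-\cos\varphi+2it\sin\varphi-(2+\cos\varphi)t^2=V-(2+\cos\varphi)(t-i\gamma)^2,$$

with $V=3/(2+\cos\varphi)$ and $\gamma=\sin\varphi/(2+\cos\varphi)$. We have $R(\pm1)=-2e^{\mp i\varphi}$ and

$$\frac{d}{dt}\big[(t-i\gamma)R^n\big]=(2n+1)R^n-2nVR^{n-1}.$$

Put $J_n=(2n+1)I_n/2^{n+1}$. Then $J_1=2(1-\cos\varphi)$, and integrating the last identity gives

$$J_n=b_n+g_nJ_{n-1},\qquad b_n=(-1)^n(\cos n\varphi-\gamma\sin n\varphi),\qquad g_n=\frac{nV}{2n-1}.$$

We choose $\varphi$ according to $l$.

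- *$l$ odd: $\varphi=0$.* Here $V=1$, $b_n=(-1)^n$ and $J_1=0$. If $J_{l-2}\le0$, then $J_{l-1}\le1$ and $J_l\le-1+g_l\le0$.
- *$l=2$: $\varphi=\pi/3$.* Here $J_1=1$, $b_2=-4/5$ and $g_2=4/5$, so $J_2=0$.
- *$l=4$: $\varphi=\pi/4$.* The recursion gives successively $J_1<0.59$, $J_2<0.18$, $J_3<1.02$ and $J_4<-0.3$.
- *$l\ge6$ even: $\varphi=\pi/l$.* Here $V\le1.05$, $|b_n|\le\sqrt{1+\gamma^2}\le1.02$, $J_1\le0.27$ and $J_2\le1.3$. Since $g_n\le0.63$ for $n\ge3$, induction gives $J_n\le2.76$ for all $n\ge1$. Moreover,
$$b_{l-2}=-\cos2\varphi-\gamma\sin2\varphi\le-\tfrac12,\qquad b_{l-1}=\frac{1+2\cos\varphi}{2+\cos\varphi}\le1,\qquad b_l=-1,$$
while $g_{l-2}\le0.6$, $g_{l-1}\le0.59$ and $g_l\le0.58$. Thus $J_{l-2}\le1.16$, $J_{l-1}\le1.69$ and $J_l\le-1+0.58\times1.69<0$.

**Statement (iv).** For $s\ge d$ and $\Sigma\in\mathcal K$, the bracket in (4) is at least $d+1-(d-1)\kappa$. This is positive when $\rho<1/d$.

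Assume now that $\rho<1/3$, that is, $\kappa<2$. Let $l\ge d$ and $N=l+s$. All the constants below depend only on $d$ and $\kappa$. We choose $e$ in (10) so as to make the phase stationary at $\xi=0$.

Let $e$ minimize $Q_\Sigma(e)^l(\theta\cdot e)^{-s-2l}$ on the open hemisphere $\theta\cdot e>0$. The minimum exists because this function tends to infinity at the boundary. Let $\Pi$ be the projection on $e^\perp$, and put

$$a=Q_\Sigma(e)\ge1,\qquad b=\frac{\Pi\Sigma e}{a},\qquad c=\frac{\Pi\theta}{\theta\cdot e}.$$

The first-order condition is $2l\,b=(s+2l)\,c$. The matrix $\Sigma^\circ=\Sigma-\frac{\kappa+1}2I$ has norm at most $\frac{\kappa-1}2$ and $\Pi\Sigma e=\Pi\Sigma^\circ e$, so $|c|\le|b|\le\frac12$. The integrand of (10), divided by its value at $0$, is

$$F(\xi)=\big(1+2ib\cdot\xi-Q_\Sigma(\xi)/a\big)^l\,(1+ic\cdot\xi)^{-s-2l}\,(1-|\xi|^2)^\beta.$$

*A global bound.* Let $\omega\perp e$ be a unit vector. Since $Q_I(e+i\omega)=0$, we have $|Q_\Sigma(e+i\omega)|=|Q_{\Sigma^\circ}(e+i\omega)|\le\kappa-1$. The quantity

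$$|Q_\Sigma(e+ir\omega)|^2=(a-r^2Q_\Sigma(\omega))^2+4r^2(e\cdot\Sigma\omega)^2$$

is convex in $r^2$. For $0\le r\le1$, it is therefore at most $(1-r^2)a^2+r^2(\kappa-1)^2\le a^2(1-\delta r^2)$, where $\delta=1-(\kappa-1)^2>0$. As $|1+ic\cdot\xi|\ge1$, we obtain

$$|F(\xi)|\le e^{-(\delta l/2+\beta)|\xi|^2}\le e^{-\delta N|\xi|^2/4}\qquad(\xi\in B_e).$$

*A local bound.* Expand $\log F$ for $|\xi|\le1/4$. The linear term is $i(2lb-(s+2l)c)\cdot\xi=0$. The quadratic term is real and is $O(N|\xi|^2)$, and the remainder is $O(N|\xi|^3)$. For large $N$ and $|\xi|\le N^{-2/5}$, it follows that $|\arg F|\le1$ and $\operatorname{Re}F\ge\frac12e^{-CN|\xi|^2}$.

The two bounds give

$$\operatorname{Re}\int_{B_e}F\,d\xi\ge C_1N^{-(d-1)/2}-C_2e^{-\delta N^{1/5}/4}$$

with $C_1>0$. This is positive for large $l$, uniformly in $s\ge d$, $\theta$ and $\Sigma\in\mathcal K$. □

**Proof of Proposition 4 —** In this proof, $l$ takes the two values $j-1$ and $j$.

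*Step 1: an asymmetric function $q$ with $L_\Sigma^lq\ge0$ away from the origin.* We use $(\mathrm H_l)$, the compactness of $\mathcal K$ and of the sphere, and the fact that the leading coefficient of $P_l$ is at least $1$. They provide $s_0\in(0,d)$ and $c>0$ such that

$$P_l(s_0+z,\theta,\Sigma)\ge c(1+z)^{2l}\qquad(z\ge0,\ |\theta|=1,\ \Sigma\in\mathcal K).$$

For an integer $N>2j$, let $q_0(x)=|x|^{-s_0}(u_+)^N$, where $u=-\log|x|$. This function is integrable, supported in the unit ball, and of class $C^{2j}$ away from the origin. For $0<|x|<1$, put $z=N/u$. For $n\le2j$, the $n$-th derivative of $u^N$ is $u^Nz^n(1+O(1/N))$. By (9),

$$L_\Sigma^lq_0=|x|^{-2l}q_0\,\Big[P_l(s_0+z,\theta,\Sigma)+O\big((1+z)^{2l}/N\big)\Big].$$

Fix $N$ so large that the bracket is at least $\frac c2(1+z)^{2l}$.

On the same region, each derivative of $q_0$ of order $n\le2j$ is $O(|x|^{-n}q_0(1+z)^n)$. Hence $L_\Sigma^l(x_1q_0)=O(|x|^{-2l}q_0(1+z)^{2l})$, uniformly on $\mathcal K$. For a small $\eta>0$, the function $q=(1+\eta x_1)q_0\ge0$ thus satisfies $\int x_1q\,dx>0$ and

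$$L_\Sigma^{j-1}q\ge0,\qquad L_\Sigma^jq\ge0\qquad\text{on }\mathbb R^d\setminus\{0\}.\tag{11}$$

By homogeneity in $\Sigma$, (11) holds for every $\Sigma\in\mathcal C_\rho$.

*Step 2: the model.* Let $p$ and $h$ be probability densities that are smooth functions of $|x|^2$ with compact support. Choose $p$ with covariance $I$ and positive on the closed unit ball $B$, so that $p^*$ is also positive on $B$. Choose $h$ supported in $B$, so that $h^*\ge0$ is also supported in $B$. With $\nu=q\,dx-(\int q)\,\delta_0$, define

$$f^\Sigma=p_\Sigma+\varepsilon\,\nu*(\Delta^jh)_\Sigma,\qquad g^\Sigma=p^*_\Sigma+\varepsilon\,\nu*\big(2j\,\Delta^{j-1}h+\Delta^jh^*\big)_\Sigma.$$

These functions are smooth with compact support. By (6) and (7), they satisfy (8).

*Step 3: positivity.* On the ellipsoid $\Sigma^{1/2}B$, both $p_\Sigma$ and $p^*_\Sigma$ are at least $c'(\det\Sigma)^{-1/2}$. Both convolutions are at most $C'(\det\Sigma)^{-1/2}$ in absolute value, because $\nu$ has finite total variation. The constants $c'>0$ and $C'$ do not depend on $\Sigma$. So one value of $\varepsilon>0$ makes $f^\Sigma$ and $g^\Sigma$ nonnegative on this ellipsoid for all $\Sigma$.

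If $x\notin\Sigma^{1/2}B$, the functions $h_\Sigma(x-\cdot)$ and $h^*_\Sigma(x-\cdot)$ vanish near the origin. By (6) and integration by parts, at such a point,

$$f^\Sigma=p_\Sigma+\varepsilon\,(L_\Sigma^jq)*h_\Sigma,\qquad g^\Sigma=p^*_\Sigma+\varepsilon\,\big[2j\,(L_\Sigma^{j-1}q)*h_\Sigma+(L_\Sigma^jq)*h^*_\Sigma\big].$$

Both are nonnegative by (11).

*Step 4: moments.* Near $w=0$,

$$\widehat{f^\Sigma}(w)-\widehat{p_\Sigma}(w)=i\varepsilon\Big(w\cdot\int xq\,dx\Big)\big(-Q_\Sigma(w)\big)^j+O(|w|^{2j+2}).$$

As $2j+1\ge3$, $f^\Sigma$ is a centered probability density with covariance $\Sigma$. The odd moments of $p_\Sigma$ vanish, so the first coordinate has a nonzero moment of order $2j+1$ under $f^\Sigma$. By Lemma 3, the model is ordered. □

**Proof of Proposition 5 —** Let $p$ be the Student density proportional to $(1+|x|^2)^{-(d+3)/2}$. It has covariance $I$, and $p^*$ is proportional to $(1+|x|^2)^{-(d+1)/2}$. Let $\chi\ne0$ be a real smooth function with compact support in $(0,\infty)$. Define real functions $f^\Sigma$ and $g^\Sigma$ by

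$$\widehat{f^\Sigma}(w)=\widehat{p_\Sigma}(w)+i\varepsilon\frac{w_1}{|w|}\,\chi(Q_\Sigma(w)),\qquad\widehat{g^\Sigma}(w)=\widehat{p^*_\Sigma}(w)-2i\varepsilon\frac{w_1}{|w|}\,\chi'(Q_\Sigma(w)).$$

They satisfy (8). For $\Sigma\in\mathcal K$, the two perturbations are $\varepsilon$ times functions in a bounded subset of the Schwartz space. Since $p$ and $p^*$ are positive with polynomial tails, $f^\Sigma$ and $g^\Sigma$ are nonnegative for small $\varepsilon$. Multiplying $\Sigma$ by a positive scalar only rescales both functions, so this remains true on $\mathcal C_\rho$.

The perturbation of $\widehat{p_\Sigma}$ vanishes near $w=0$. It therefore changes neither the mass, the mean nor the covariance, and the model is ordered by Lemma 3. Its characteristic functions are not real, so it is not elliptical. □
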